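\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\G}{\mathcal{G}}
\newcommand{\lk}[1]{\|#1\|_{\mathcal E}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}

\title{Asymptotically Sharp Steady-State Limits of Full-State Prescribed Performance for Disturbed Double Integrators with Recurrent Switching Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how narrow the steady-state bounds on relative positions and relative velocities can be for double-integrator agents with relative measurements and disturbances bounded by one. The topologies are jointly connected, with every link of a fixed graph of diameter $D$ active in each of a sequence of windows of length at most one. Protocols may use unrestricted inputs, memory and messages. As $D\to\infty$, the two specifications become independent on every graph: one nonlinear protocol attains both the optimal position width and the optimal velocity width, which is $\ln D$, up to factors $1+o(1)$. Linear protocols cannot do so, since enforcing any finite position width forces a velocity width of at least $(2-o(1))\ln D$. The optimal position width is asymptotic to $\pi^2D/24$ on every tree and to $D$ on even rings, and lies asymptotically between these values on every graph.
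\end{abstract}

\section{Introduction}

Prescribed performance control (PPC) confines errors to funnels chosen by the designer \cite{BR08}. It has been applied to the consensus of multi-agent systems (MASs) with single-integrator \cite{KDK12} and double-integrator \cite{MKD17} dynamics. Hou and Cheng \cite{HC24} proposed a full-state version, in which relative positions and relative velocities have separate funnels and the topologies are only jointly connected. Their model has no disturbances, their two steady-state widths are arbitrary, and each newly activated link is assumed to be inside its funnels. More recently, sufficient conditions for prescribed performance estimation with disturbances and switching were given in \cite{ZLD26}.

Robustness to bounded disturbances is a main reason for using PPC. It is therefore natural to ask which pairs of widths survive when disturbances are added to the model of \cite{HC24} and the assumption on new links has to be guaranteed by the protocol. In particular, are the two specifications independent, or does one have to be paid for with the other?

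We first review the known limits, each of which concerns one error measure at a time. Variance limits for linear local feedback on lattices were found in \cite{BJMP12}. Closest to our position problem, Farnam and Sarlette \cite{FS18} proved that the peak spacing error in a sampled chain of $N$ double integrators is at least of order $N$ for all homogeneous controllers. They gave no matching controller and left heterogeneous controllers open. Our velocity problem is a relative of gradient clock synchronization \cite{FL06}. There the optimal skew between neighbors is logarithmic in the diameter, with upper and lower bounds asymptotically within a factor of two \cite{LLW10}; see also \cite{Len25}. Meier and Thiele \cite{MT05} proved a lower bound for negligible delay uncertainty and infrequent communication, which is the variant nearest to ours. To our knowledge, no earlier work treats the two widths jointly or finds their sharp constants.

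Motivated by this gap, we consider topologies in which every link of a connected graph of diameter $D$ recurs in each window. In units where the window length and the disturbance are bounded by one, and for protocols with relative measurements but unrestricted inputs, memory and messages, we prove the following as $D\to\infty$.
\begin{enumerate}
\item On every graph the optimal velocity width is $(1+o(1))\ln D$. A single nonlinear protocol attains it together with the optimal position width, up to factors $1+o(1)$ (Theorem~\ref{th:main}).
\item On every graph, a linear protocol that enforces a finite position width has velocity width at least $(2-o(1))\ln D$. Without the position constraint, a linear protocol attains $\ln D+O(1)$ on paths (Theorem~\ref{th:linear}).
\item The optimal position width lies between $(\pi^2/24-o(1))D$ and $(1+o(1))D$. Every tree attains the lower value, and even rings attain the upper one (Theorems~\ref{th:lower} and~\ref{th:main}).
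\end{enumerate}
These results concern the steady-state widths. The initial widths of the funnels and the size of the inputs are not optimized.

\section{Background and Problem Formulation}

\subsection{Notations and Graph Theory}

Let $\G=(\mathcal V,\mathcal E)$ be a connected undirected graph of diameter $D\ge2$, whose edges are called links. The set of agents within distance $k$ of agent $i$ is $\mathcal B(i,k)$. For $f\in\mathbb R^{\mathcal V}$, put
\[
\|f\|=\max_i|f_i|,\qquad \lk{f}=\max_{(i,j)\in\mathcal E}|f_i-f_j|.
\]
We write $(g*f)(t)=\int_0^\infty g(r)f(t-r)\,dr$, $H_n=\sum_{k=1}^n1/k$ and $\zeta=\pi^2/6$. The active links form a piecewise constant, right-continuous subgraph $\G_{\sigma(t)}$ of $\G$, with finitely many switches in bounded time.

\begin{assumption}\label{as:joint}
There are times $0=t_0<t_1<\cdots\to\infty$ with $t_{k+1}-t_k\le\nu$ such that the union of the graphs $\G_{\sigma(t)}$ over each window $[t_k,t_{k+1})$ equals $\G$.
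\end{assumption}

This is joint connectivity with the same union in every window. It covers every periodic jointly connected signal, such as the one simulated in \cite{HC24}.

\subsection{Prescribed Performance Control}

As in \cite{HC24}, the performance functions are
\[
\rho_s(t)=(\rho_s^0-\rho_s^\infty)e^{-\mathfrak g_st}+\rho_s^\infty,\qquad s\in\{y,z\},
\]
with positive parameters. The full-state specification on the positions $x$ and velocities $v$ is
\begin{equation}\label{eq:spec}
\lk{x(t)}<\rho_y(t),\qquad \lk{v(t)}<\rho_z(t),\qquad t\ge0.
\end{equation}
In \cite{HC24} only active links are constrained. For a protocol that must work for all signals satisfying Assumption~\ref{as:joint} this is the same requirement, since any link may be switched on at any instant.

\subsection{Problem Formulation}

The agents obey
\begin{equation}\label{eq:mas}
\dot x_i=v_i,\qquad \dot v_i=u_i+d_i,\qquad |d_i(t)|\le\bar d,
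\end{equation}
with measurable disturbances. We choose units so that $\nu=\bar d=1$. In the original units, position widths are multiplied by $\bar d\nu^2$ and velocity widths by $\bar d\nu$.

A \emph{protocol} gives each agent an arbitrary internal state with a fixed initial value. The agent's input, internal state and outgoing messages are determined causally by the time, by the relative positions and velocities on its active links, and by the messages received over those links. These laws may depend on the agent and on $\G$. Messages are unrestricted and are delivered and relayed instantly. We only require that, while the graph is constant, the closed loop of each connected component has a unique solution.

\begin{definition}
A pair $(Y,Z)$ is \emph{feasible} if some protocol has the following property. For every $\mu>0$ there are performance functions with $\rho_y^\infty=Y$ and $\rho_z^\infty=Z$ such that \eqref{eq:spec} holds for all signals satisfying Assumption~\ref{as:joint}, all disturbances in \eqref{eq:mas}, and all initial states with $\lk{x(0)},\lk{v(0)}\le\mu$. An infinite width means that the corresponding constraint is dropped.
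\end{definition}

Below, ``uniformly'' refers to these signals, disturbances and initial states, for fixed $\mu$. The optimal widths for the two specifications taken separately are
\begin{align*}
Y^*(\G)&=\inf\{Y:(Y,\infty)\text{ is feasible}\},\\
Z^*(\G)&=\inf\{Z:(\infty,Z)\text{ is feasible}\}.
\end{align*}

\textit{Objective}: Determine $Y^*$ and $Z^*$ for large $D$, and decide whether one protocol can approach both.

\section{Main Results}

\subsection{A Midrange Protocol}

The free motion of agent $i$ is
\[
q_i(t)=x_i(0)+tv_i(0)+\int_0^t(t-s)d_i(s)\,ds.
\]
Agent $i$ knows $x_i-q_i$, the double integral of its input. Hence the endpoints of an active link can compute $q_j-q_i$ and its derivative. While the link is inactive they extrapolate linearly. Inactive periods last at most $2$, and $|\ddot q_j-\ddot q_i|\le2$. For $s\ge1$ both endpoints therefore have an estimate $\hat q_{ij}=-\hat q_{ji}$ with
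\begin{equation}\label{eq:est}
|\hat q_{ij}(s)-(q_j(s)-q_i(s))|\le4.
\end{equation}
All estimates are flooded, and they advance at least one hop in each complete window. This gives the following fact.
\begin{itemize}
\item[(F)] By time $s+k$, agent $i$ has the estimates up to time $s$ on all walks of length at most $k$ starting at $i$.
\end{itemize}

Let $f\in\mathbb R^{\mathcal V}$ come with antisymmetric link estimates $\hat f_{ij}$ of $f_j-f_i$. Let $\overline c_i^{\,k}$ and $\underline c_i^{\,k}$ be the largest and smallest sums of these estimates along walks of length at most $k$ from $i$, including the empty walk. Set
\[
c_i^k[f]=(\overline c_i^{\,k}+\underline c_i^{\,k})/2 .
\]
For exact estimates, $f_i+c_i^k[f]$ is the midrange of $f$ on $\mathcal B(i,k)$. Midranges are a standard tool in approximate consensus \cite{CFN16}. Whenever $f$ is a linear filter of $q$, its link estimates are the same filter of $\hat q_{ij}$.

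\begin{definition}
A \emph{position reference} of width $\rho$ and lag $L$ is a rule by which each agent $i$, whatever inputs are applied, computes a number $U_i(t)$ by time $t+L$, for all $t$ beyond a fixed time. The signals $U_i$ must be measurable and locally bounded. Moreover, $\lk{q(t)+U(t)}$ must be uniformly bounded, and uniformly at most $\rho$ for large $t$.
\end{definition}

A reference may arrive late and says nothing about velocities. We now turn any reference into a full-state protocol.

Fix $a\in(0,1)$ and a smooth probability density $\kappa_\circ$ supported in $[2,3]$, with mean $\bar r$. The kernel
\[
\kappa(r)=(1+\tfrac a2)\kappa_\circ(r)-\tfrac a2\kappa_\circ(r-2\bar r/a)
\]
is supported in $[2,S]$, where $S=3+6/a$. It satisfies $\int\kappa=1$, $\int r\kappa=0$ and $\int|\kappa|\le1+a$. With parameters $\Lambda\ge S$ and $\eta\in(0,1)$, put
\[
W_n=\Lambda^n,\qquad \kappa_n(r)=\frac{\kappa(r/W_n)}{W_n},\qquad \Pi_nf=\kappa_n*f,
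\]
and define $m$ by $W_{m+1}\le\eta D<W_{m+2}$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
q-\Pi_nq=g_n*d,\qquad g_n(r)=r\,\psi(r/W_n),
\end{equation}
where $\psi(r)=-r^{-1}\int_r^\infty(s-r)\kappa(s)\,ds$. The function $\psi$ is smooth, equals $1$ on $(0,2]$ and vanishes on $[S,\infty)$. For $1\le n\le m$ and $r,\xi>0$, let
\begin{align*}
\delta^n&=\Pi_nd=\kappa_n''*q,\\
\omega_n(r)&=\frac{g_{n+1}(r)-g_{n-1}(r)}{r+W_n},\\
\Phi_n(r,\xi)&=\omega_n(r)\,\varphi\Big(\frac{\xi}{r+W_n}\Big),
\end{align*}
where $\varphi(s)=(1+1/a)\max\{1-s^a,0\}$. Note that
\begin{equation}\label{eq:phi}
\int_0^\infty\varphi=1,\qquad 0\le\varphi\le1+\frac1a,\qquad |s\varphi'(s)|\le1+a.
\end{equation}
The protocol is
\begin{equation}\label{eq:protocol}
u_i=\frac{d^2}{dt^2}(\chi R_i),\qquad R_i=\Pi_m\Pi_{m+1}U_i+\sum_{n=1}^mR_i^n,
\end{equation}
with
\[
R_i^n(t)=\int_0^\infty\!\!\int_0^\infty\Phi_n(r,\xi)\,c_i^{\lceil\xi\rceil}[\delta^n(t-r)]\,d\xi\,dr .
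\]
All kernels have compact support, so these formulas make sense after a fixed time $T_1$. The smooth function $\chi$ equals $0$ for $t\le T_1$ and $1$ for $t\ge T_1+1$.

\begin{lemma}\label{le:mid}
Suppose the link estimates of $f$ have errors at most $e$. For a link $(i,j)$, put $E_k=f_i+c_i^k[f]-f_j-c_j^k[f]$. Then
\[
\sum_{k=1}^{k_1}|E_k|\le\|f\|+3k_1e,\qquad
\sum_{k=k_0+1}^{k_1}|E_k|\le3k_1e,
\]
the first for $k_1\ge1$ and the second for $k_1>k_0\ge D$.
\end{lemma}

\begin{IEEEproof}
The sequences $\alpha_k=\overline c_i^{\,k}$ and $\beta_k=\hat f_{ij}+\overline c_j^{\,k}$ are nondecreasing. Prepending the link to a walk shows that $\alpha_k\ge\beta_{k-1}$ and $\beta_k\ge\alpha_{k-1}$. So $\alpha_k$ and $\beta_k$ both lie between $\max\{\alpha_{k-1},\beta_{k-1}\}$ and $\max\{\alpha_k,\beta_k\}$. Telescoping gives
\[
\sum_{k=k_0+1}^{k_1}|\alpha_k-\beta_k|\le\overline c_i^{\,k_1+1}-\overline c_i^{\,k_0},\qquad k_0\ge0 .
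\]
The minima are treated in the same way. With $o_k=(\overline c_i^{\,k}-\underline c_i^{\,k})/2$, we obtain
\[
\sum_{k=k_0+1}^{k_1}|E_k|\le o_{k_1+1}-o_{k_0}+k_1e .
\]
Now $o_0=0$, and $o_k$ is within $ke$ of half the range of $f$ on $\mathcal B(i,k)$. That half-range is at most $\|f\|$ and is constant for $k\ge D$. Both bounds follow.
\end{IEEEproof}

\begin{lemma}\label{le:upgrade}
For every $\epsilon>0$ there is $D_0$ with the following property. If $D\ge D_0$ and $\G$ has a position reference of width $\rho\le3D$ and lag at most $D^{3/4}$, then $(\rho+\epsilon D,\,(1+\epsilon)\ln D)$ is feasible.
\end{lemma}

\begin{IEEEproof}
We analyze \eqref{eq:protocol} in three phases. Constants $C$ depend only on $a$. We choose $\Lambda$ and $\eta$ in terms of $a$, and then take $D$ large.

Phase I: implementation. The estimates of $\delta^n(t-r)$ use data up to time $t-r-2W_n$. On the support of $\Phi_n$ we have $\lceil\xi\rceil\le r+W_n+1$. By (F), agent $i$ can compute $R_i^n(t)$ at time $t$. The first term of $R_i$ uses $U_i$ only up to time $t-2W_{m+1}$, and $2W_{m+1}>2\eta D/\Lambda$ exceeds the lag for large $D$.

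The midranges are locally Lipschitz in time, being built from maxima and minima of finitely many smooth functions. The kernel $\Phi_n$ vanishes near $r=0$ and is Lipschitz in $r$, uniformly in $\xi$. Hence $\dot R_i$ is locally Lipschitz. The input is thus defined almost everywhere, causally as a left derivative, and it produces $x=q+\chi R$.

By \eqref{eq:taylor}, $(\Pi_{n-1}\Pi_n-\Pi_n\Pi_{n+1})q=(g_{n+1}-g_{n-1})*\delta^n$. Summing over $n$ gives
\begin{equation}\label{eq:split}
q+R=(I-\Pi_0\Pi_1)q+\sum_{n=1}^mX^n+\Pi_m\Pi_{m+1}(q+U),
\end{equation}
where $X^n=(g_{n+1}-g_{n-1})*\delta^n+R^n$.

Phase II: one scale. Since $\int\Phi_n\,d\xi=g_{n+1}-g_{n-1}$, each link satisfies
\[
X_i^n(t)-X_j^n(t)=\iint\Phi_n(r,\xi)\,E_{\lceil\xi\rceil}(t-r)\,d\xi\,dr,
\]
where $E_k(s)$ is formed from $f=\delta^n(s)$. The time derivative is the same integral with $\partial_r\Phi_n$ in place of $\Phi_n$.

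We have $\|\delta^n\|\le1+a$, and by \eqref{eq:est} its estimates have errors at most $C/W_n^2$. Only $r,\xi\le(S+1)W_{n+1}$ contribute. On this range Lemma~\ref{le:mid} gives
\[
\int|E_{\lceil\xi\rceil}|\,d\xi\le b_n:=1+a+C\Lambda/W_n .
\]
Next,
\[
\omega_n(r)=\frac r{r+W_n}\Big[\psi\Big(\frac r{W_{n+1}}\Big)-\psi\Big(\frac r{W_{n-1}}\Big)\Big],
\]
so the supremum of $|\omega_n|$ and the total variation of $\omega_n$ are at most $C$. Also $|\omega_n|\le1$ on $[W_n,W_{n+1}]$, because $\Lambda\ge S$. Split the support at $W_n$ and $W_{n+1}$ and use \eqref{eq:phi}:
\begin{align*}
\int\sup_\xi|\partial_r\Phi_n|\,dr&\le C+(1+a)\int\frac{|\omega_n(r)|}{r+W_n}\,dr\\
&\le(1+a)\ln\Lambda+C .
\end{align*}
Fix $\Lambda$ so that the last $C$ is at most $a\ln\Lambda$. Since $b_n\le C$ and $|\Phi_n|\le C$, we get
\begin{equation}\label{eq:scale}
\lk{X^n}\le CW_{n+1},\qquad \lk{\dot X^n}\le(1+2a)\,b_n\ln\Lambda .
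\end{equation}

Phase III: summation. The position bounds in \eqref{eq:scale} sum to at most $C\eta D$. Fix $\eta$ so that this is at most $aD$. For the velocity bounds, use $\sum_nb_n\le(1+a)m+C$ and $m\ln\Lambda\le\ln D$.

The first term of \eqref{eq:split} equals $g_0*d+\Pi_0(g_1*d)$, so it and its derivative are bounded independently of $D$. For large $t$, the last term has link differences at most $(1+a)^2\rho$. Those of its derivative are at most $C\rho/W_{m+1}\le3C\Lambda/\eta$. Hence, uniformly for large $t$,
\begin{align*}
\lk{x(t)}&\le(1+a)^2\rho+aD+C,\\
\lk{v(t)}&\le(1+a)(1+2a)\ln D+C .
\end{align*}
For small $a$ and large $D$ these are strictly below the claimed widths. At earlier times the same estimates, together with $x=q+\chi R$, bound the link errors uniformly. So \eqref{eq:spec} holds when $\rho_y^0$ and $\rho_z^0$ are large enough.
\end{IEEEproof}

\subsection{Position References}

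The reference for trees rests on an inequality for walks. For a walk $\gamma$, let $|\gamma|$ be its length and $\operatorname{diam}\gamma$ the diameter of the set it visits. Write $|pq|$ for the distance between the vertices visited at indices $p$ and $q$. For real $\ell>0$, let $N_\ell(\gamma)$ be the largest number of pairs $p_1<q_1\le p_2<q_2\le\cdots$ with all $|p_jq_j|\ge\ell$.

\begin{lemma}\label{le:walk}
Every walk in a tree satisfies
\[
J(\gamma):=\int_0^\infty\ell N_\ell(\gamma)\,d\ell\le\frac\zeta2\,|\gamma|\operatorname{diam}\gamma .
\]
\end{lemma}

\begin{IEEEproof}
We use induction on the number of steps, the empty walk being trivial. Tree metrics satisfy the four-point condition \cite{Bun74}
\[
|pq|+|rs|\le\max\{|pr|+|qs|,\ |ps|+|qr|\}.
\]
If $|uv|=\operatorname{diam}\gamma$, it implies
\begin{equation}\label{eq:diam}
|pq|\le\max\{|pu|,|qu|\}\quad\text{for all }p,q,
\end{equation}
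and likewise for $v$. Suppose $u$ is an interior index, and cut the walk there. By \eqref{eq:diam}, a pair that straddles the cut can be replaced by a pair on one side of it. So $N_\ell$ is at most the sum of its values on the two parts, and induction applies. The same holds for $v$.

We may thus assume that $u$ is the first index and $v$ the last. Rescale distances so that $|uv|=1$, and let $A\ge1$ be the rescaled length. Put $f(p)=|up|$ and $g(p)=|pv|$. Choose $s\le t$ maximizing $f(s)+g(t)$, and call the maximum $1+\beta$.

If $p<q$ and $|pq|>\beta$, the four-point condition gives $|pq|\le g(p)+f(q)-1$. Sum this over $k$ consecutive pairs and use $f(q_j)+g(p_{j+1})\le1+\beta$. We obtain
\begin{equation}\label{eq:count}
\ell>\beta,\ \ N_\ell\ge k\ge1\quad\Longrightarrow\quad k\ell\le1+(k-1)\beta .
\end{equation}

Case 1: $\beta\le1/2$. If $N_\ell\ge k$, then $k\ell\le A$. Also $k\ell\le(k+1)/2$, by \eqref{eq:count} when $\ell>1/2$ and trivially otherwise. Therefore
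\[
2J(\gamma)\le F(A):=\sum_{k\ge1}k^{-2}\min\{A,(k+1)/2\}^2 .
\]
For $1\le A\le3/2$ we have
\[
F(A)-\zeta A=(A-1)\big((\zeta-1)A-1\big)\le0.
\]
For $(n+1)/2<A<(n+2)/2$ with $n\ge2$,
\[
F'(A)=2A\sum_{k>n}k^{-2}\le\frac{n+2}{n+1/2}\le\frac85<\zeta .
\]
Hence $F(A)\le\zeta A$ for all $A\ge1$.

Case 2: $\beta>1/2$. Put $x=1-f(s)$ and $x'=1-g(t)$, so that $x+x'=1-\beta$. Reversing the walk if necessary, assume $x\le x'$. The index $s$ is interior, since $f(s)\ge\beta$ and $g(t)\ge\beta$. Cut the walk at $s$ into $\gamma_1$ and $\gamma_2$, of lengths $A_1\ge1-x$ and $A_2\ge g(t)=\beta+x$.

By maximality, $f\le f(s)$ up to index $t$, and $g\le g(t)$ from index $s$ on. By \eqref{eq:diam}, the two parts have diameters at most $1-x$ and $1-x'$. Induction gives
\[
J(\gamma_1)+J(\gamma_2)\le\tfrac\zeta2(A-xA_1-x'A_2).
\]
At most one pair straddles the cut, so $N_\ell(\gamma)\le N_\ell(\gamma_1)+N_\ell(\gamma_2)+1$. Let $B\subset(0,1]$ be the set of $\ell$ for which equality holds. As $\zeta/2>0.82$, it suffices to prove
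\begin{equation}\label{eq:bad}
\int_B\ell\,d\ell\le0.82\,(xA_1+x'A_2).
\end{equation}

Let $\ell\in B$. An optimal family has a pair $p<s<q$, with $N_\ell(\gamma_1)$ pairs before it and $N_\ell(\gamma_2)$ after it. Consequently the subwalks on $[p,s]$ and $[s,q]$ have diameters less than $\ell$. In particular $f(p)+|qs|<f(s)+|pq|$, and the four-point condition forces
\[
|ps|+f(q)\ge|pq|+f(s)\ge\ell+f(s).
\]
It follows that $|ps|\ge\ell-x$ and $f(q)>f(s)$. The latter implies $q>t$.

We claim that $\ell>\beta$. This is clear if $|st|\ge\beta$. Otherwise the four-point condition for $u,s,t,v$ gives $f(t)+g(s)\ge1+\beta$. Since $f(q)>f(t)$,
\[
f(q)+g(s)>1+\beta\ge f(s)+g(q).
\]
The four-point condition for $u,q,s,v$ now gives $|sq|>\beta$, which proves the claim.

If moreover $\ell\le1-x$, then $N_\ell(\gamma_1)\ge1$, so a pair precedes $(p,q)$. Hence $A_1\ge2\ell-x$, and $\ell\le(1+\beta)/2$ by \eqref{eq:count}.

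If $B$ has no element in $(0,1-x]$, the left side of \eqref{eq:bad} is at most $x$, and \eqref{eq:bad} follows from $x'\ge x$ and $A_1+A_2>3/2$. Otherwise let $\lambda\in(\beta,(1+\beta)/2]$ be the supremum of these elements. Then
\[
xA_1+x'A_2\ge x(2\lambda-x)+x'(\beta+x)\ge2\lambda x+\beta x'.
\]
So it suffices to show that
\[
h(\lambda)=x+\tfrac12(\lambda^2-\beta^2)-0.82\,(2\lambda x+\beta x')
\]
is nonpositive. The function $h$ is convex. Using $x'\ge x$ and $\beta>1/2$, its endpoint values satisfy
\begin{align*}
h(\beta)&\le x(1-2.46\beta)\le0,\\
h(\tfrac{1+\beta}2)&=x(0.305-0.445\beta)+x'(0.125-0.445\beta)\\
&\le x(0.43-0.89\beta)\le0 .
\end{align*}
This proves \eqref{eq:bad}.
\end{IEEEproof}

\begin{lemma}\label{le:ref}
Let $W=\lceil D^{2/3}\rceil$. Every graph has a position reference of lag $W$ and width $D+O(D^{2/3})$. Every tree has one of lag $W$ and width $\pi^2D/24+O(D^{2/3}\ln D)$. The implied constants are absolute.
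\end{lemma}

\begin{IEEEproof}
Let $P=\lceil D/W\rceil$, and write $q^p=q(t-pW)$. Put $\Delta^p=q^{p-1}-2q^p+q^{p+1}$ and $Q=(P+1)q^P-Pq^{P+1}$. Summation by parts gives
\begin{equation}\label{eq:layers}
q(t)=\sum_{p=1}^Pp\,\Delta^p+Q .
\end{equation}
We have $\|\Delta^p\|\le W^2$. By (F), at time $t+W$ each agent has the estimates of $\Delta^p$ to radius $pW$ and those of $Q$ to radius $(P+1)W$.

Phase I: general graphs. Take
\[
U_i=\frac1W\sum_{p=1}^P\sum_{k=1}^{pW}c_i^k[\Delta^p]+\frac1W\sum_{k=PW+1}^{(P+1)W}c_i^k[Q].
\]
The estimates of $\Delta^p$ and $Q$ have errors at most $16$ and $4(2P+1)$. By \eqref{eq:layers} and the two parts of Lemma~\ref{le:mid},
\[
\lk{q+U}\le PW+O(P^2)=D+O(D^{2/3}).
\]

Phase II: a finite problem on a tree. Let $b=W^2+20D$. Consider all arrays $\xi=(\xi^1,\dots,\xi^P)$ with $\xi^p\in\{-b,\dots,b\}^{\mathcal V}$, and put
\[
\rho=2b\Big(\frac{\zeta D}{8W^2}+\frac{H_P}{4W}\Big)=\frac{\pi^2}{24}D+O(D^{2/3}\ln D).
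\]
We claim that there are numbers $F_i(\xi)$ such that
\begin{itemize}
\item[(a)] $|F_i(\xi)-F_j(\xi)|\le\rho$ on every link;
\item[(b)] $F_i(\tilde\xi)-F_i(\xi)=\sum_pp\,\theta_p$ whenever, for each $p$, $\tilde\xi^p-\xi^p$ equals a constant $\theta_p$ on $\mathcal B(i,pW)$.
\end{itemize}
These are difference constraints, and we solve them by the cycle duality used for clocks in \cite{HMM85}. Form a digraph on the pairs $(i,\xi)$. It has \emph{moves} $(i,\xi)\to(j,\xi)$ of weight $\rho$ along links, and \emph{shifts} $(i,\xi)\to(i,\tilde\xi)$ of weight $\sum_pp\,\theta_p$ as in (b). If no cycle has negative weight, the shortest distances from an added source satisfy (a) and (b). Equality holds in (b) because shifts come in opposite pairs.

Take a directed walk in this digraph, and let $\gamma$ be the walk in the tree traced by its moves. For fixed $p$, divide the vertex sequence of $\gamma$ greedily into maximal consecutive blocks of diameter at most $2pW$. Each block but the last has a vertex farther than $2pW$ from the first vertex of the next block. So there are at most $N_{2pW}(\gamma)+1$ blocks.

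In a tree, each block has a center vertex within distance $pW$ of all its members. Every shift made during the block changes $\xi^p$ at this center by exactly $\theta_p$, and moves do not change it. These $\theta_p$ therefore sum to at most $2b$ in absolute value.

Since $N_\ell$ is nonincreasing in $\ell$, Lemma~\ref{le:walk} gives
\[
4W^2\sum_p(p-\tfrac12)N_{2pW}\le J(\gamma)\le\tfrac\zeta2D|\gamma|.
\]
Also $N_{2pW}\le|\gamma|/(2pW)$. The total weight of the shifts is thus at most
\[
2b\sum_pp\,(N_{2pW}+1)\le\rho|\gamma|+bP(P+1)
\]
in absolute value. Every directed walk consequently has weight at least $-bP(P+1)$. A negative cycle could be repeated to violate this bound, so the claim follows.

Phase III: the reference on a tree. Round the $\hat q_{ij}$ antisymmetrically to nearest integers, so that their errors are at most $5$. Fix a root $o$. Let $\tilde q_i$ be $q_o$ plus the sum of the rounded estimates from $o$ to $i$. Then $\lk{\tilde q-q}\le5$ and $\|\tilde q-q\|\le5D$.

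Form $\tilde\Delta^p$ and $\tilde Q$ from $\tilde q$. The entries of $\tilde\Delta^p$ lie in $[-b,b]$ and have a common fractional part. Put $\xi^p=\lfloor\tilde\Delta^p\rfloor$ and
\[
U_i=F_i(\xi)-\sum_pp\,\xi_i^p+\tilde Q_o-\tilde Q_i .
\]
By (b), $F_i(\xi)-\sum_pp\,\xi_i^p$ depends only on the differences of each $\xi^p$ within $\mathcal B(i,pW)$. So $U_i(t)$ is a function of finitely many integer estimates available to agent $i$ at time $t+W$. It is measurable and locally bounded. By \eqref{eq:layers} for $\tilde q$, the sum $\tilde q_i+U_i$ equals $F_i(\xi)$ plus a term independent of $i$. Hence $\lk{q+U}\le\rho+5$.
\end{IEEEproof}

\subsection{The Optimal Widths}

The lower bounds use indistinguishable shifts, a technique from clock synchronization \cite{LL84,FL06}. Fix a switching signal, an agent $i$ and a time $T$. For $s<T$, the \emph{cone} $\mathcal C(s)$ is the set of agents from which a message sent at time $s$ can reach $i$ before $T$.

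\begin{lemma}\label{le:cone}
Fix a protocol and an initial state. Suppose that $\tilde d_j(s)-d_j(s)=c(s)$ for all $j\in\mathcal C(s)$ and $s<T$. Then replacing $d$ by $\tilde d$ adds $\int_0^T(T-s)c(s)\,ds$ to $x_i(T)$ and $\int_0^Tc(s)\,ds$ to $v_i(T)$.
\end{lemma}

\begin{IEEEproof}
Between switches the cone is a fixed union of connected components, and at a switch it can only shrink. Add the double integral of $c$ to the positions of the agents in the cone. This preserves their measurements, and so gives a solution for $\tilde d$ with the same inputs, messages and internal states. By uniqueness and induction over the switching intervals, it is the solution for $\tilde d$.
\end{IEEEproof}

Choose a shortest path of length $D$, and name its agents $0,1,\dots,D$. Let the level $\lev(j)$ be the distance of agent $j$ from agent $0$. Let $\bar\G_0$ contain the links whose two levels lie in some set $\{2k,2k+1\}$. Define $\bar\G_1$ likewise with the sets $\{2k-1,2k\}$. The \emph{alternating signal} switches between these two graphs at times $\frac12,\frac32,\dots$. It satisfies Assumption~\ref{as:joint} with $t_k=k$.

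\begin{theorem}\label{th:lower}
For the MAS \eqref{eq:mas} under Assumption~\ref{as:joint}, and with $K=\lfloor D/2\rfloor$, every graph satisfies
\begin{align*}
Y^*(\G)&\ge\frac1{2K}\sum_{j=1}^K\Big\lfloor\frac Kj\Big\rfloor^2=\frac{\pi^2}{24}D-O(\ln D),\\
Z^*(\G)&\ge\frac1K\sum_{j=1}^K\Big\lfloor\frac Kj\Big\rfloor\ge\ln D-2 .
\end{align*}
The ring of $2D$ agents satisfies $Y^*(\G)\ge D-1-H_{D-1}/2$.
\end{theorem}

\begin{IEEEproof}
Phase I: two rules. Take a protocol that meets one of the bounds in \eqref{eq:spec}. Use the zero initial state and the alternating signal. Let $T$ be a large time at which an interval of $\bar\G_0$ ends, and call $[T-p,T-p+1)$ round $p$. In round $p$, the cone of agent $2k$ has its levels in
\[
I_{k,p}=\{2k-p+1,\dots,2k+p\}.
\]
Consider disturbances that vanish before $T-K$ and depend only on the level in each round $p\le K$. For positions, put $F_k(d)=x_{2k}(T)$, $w_p=p-\frac12$ and $\rho=\rho_y(T)$. For velocities, put $F_k(d)=v_{2k}(T)$, $w_p=1$ and $\rho=\rho_z(T)$.

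The first rule is $|F_k(d)-F_{k-1}(d)|\le2\rho$. The second, from Lemma~\ref{le:cone}, is that a change of disturbance which equals $c_p$ on $I_{k,p}$ in each round $p$ adds $\sum_pw_pc_p$ to $F_k$. The functions $-F_k(-d)$ obey the same rules, so we may assume $F_K(0)\le F_0(0)$.

Phase II: a sweep. Let $d^0$ equal $-1$ in all $K$ rounds. For $k=0,\dots,K$, obtain $d^{k+1}$ from $d^k$ as follows. In each round $p$ that divides $k$, raise the levels in $I_{k,p}$ to $+1$; if $k+p>K$, raise all higher levels as well.

The intervals $I_{0,p},I_{p,p},I_{2p,p},\dots$ are disjoint and adjacent. Therefore $d^{K+1}$ equals $+1$ in all $K$ rounds, and
\begin{equation}\label{eq:gain}
F_k(d^{k+1})-F_k(d^k)=2\sum_{p\mid k}w_p ,
\end{equation}
where $p$ ranges over the rounds in use. Adding these identities and applying the first rule $K$ times gives
\[
F_K(d^{K+1})-F_0(d^0)\ge2\sum_{p=1}^Kw_p\Big(\Big\lfloor\frac Kp\Big\rfloor+1\Big)-2K\rho .
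\]
By the second rule, the left side is $F_K(0)-F_0(0)+2\sum_pw_p$. Hence
\[
K\rho\ge\sum_pw_p\Big\lfloor\frac Kp\Big\rfloor=\sum_{j=1}^K\ \sum_{p\le K/j}w_p .
\]
The inner sum is $\lfloor K/j\rfloor^2/2$ for positions and $\lfloor K/j\rfloor$ for velocities. Let $T\to\infty$. The asymptotic forms follow from $K/j-1<\lfloor K/j\rfloor\le K/j$.

Phase III: the ring. Use the labels modulo $2D$ as levels, so that $\bar\G_0$ and $\bar\G_1$ are the two perfect matchings. Use the rounds $p\le D-1$, and start again from $d^0=-1$. At step $k\ge0$, in round $p$, raise $I_{k,p}$ to $+1$ if $p\mid k$. At every step, also set agents $2k+p+1$ and $2k+p+2$ to $-1$. They lie outside $I_{k,p}$, since $2p+2\le2D$.

If $p\mid k$ and $k>0$, the agents set to $-1$ at steps $k-p,\dots,k-1$ are exactly those of $I_{k,p}$, and none has been raised since. So \eqref{eq:gain} holds for all $k$, and
\[
F_n(d^{n+1})-F_0(d^0)\ge2n\sum_{p=1}^{D-1}\frac{w_p}p-2n\rho .
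\]
The left side takes only finitely many values. Letting $n\to\infty$ gives $\rho\ge\sum_{p<D}w_p/p$, and $T\to\infty$ gives the claim.
\end{IEEEproof}

\begin{remark}
The proof uses one periodic signal with a positive dwell time, and evaluates the errors only at switching instants. By continuity, the bounds remain valid if this signal is known in advance and only active links are constrained. They thus limit every extension of \cite{HC24} to bounded disturbances that uses relative measurements.
\end{remark}

\begin{theorem}\label{th:main}
Consider the MAS \eqref{eq:mas} under Assumption~\ref{as:joint}. For every $\epsilon>0$ there is $D_0$ such that every connected graph of diameter $D\ge D_0$ has the following properties.
\begin{enumerate}
\item The pair $\big((1+\epsilon)Y^*(\G),\,(1+\epsilon)\ln D\big)$ is feasible, while every feasible pair has $Y\ge Y^*(\G)$ and $Z\ge\ln D-2$.
\item $\pi^2/24-\epsilon\le Y^*(\G)/D\le1+\epsilon$.
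\item If $\G$ is a tree, then $Y^*(\G)/D\le\pi^2/24+\epsilon$. If $\G$ is an even ring, then $Y^*(\G)/D\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The lower bounds come from Theorem~\ref{th:lower} and the definition of $Y^*$. The upper bounds in 2) and 3) follow by applying Lemma~\ref{le:upgrade} to the references of Lemma~\ref{le:ref}. In particular, $D/3\le Y^*\le2D$ for large $D$.

For 1), take a protocol that makes $(Y^*+1,\infty)$ feasible. The agents simulate it on the virtual positions $q_i+U_i$, where $U_i$ is the double integral of the simulated input. They can do so because the endpoints of an active link know $q_j-q_i$ and can exchange $U_i,U_j$, together with the derivatives of these signals. The virtual positions obey \eqref{eq:mas}. Hence $U$ is a position reference of lag $0$ and width $Y^*+2$. Apply Lemma~\ref{le:upgrade} with $\epsilon/4$, and note that $Y^*+2+\epsilon D/4\le(1+\epsilon)Y^*$ for large $D$.
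\end{IEEEproof}

\begin{remark}
Part 1) says that the feasible set is asymptotically a quadrant, even on graphs for which we have no formula for $Y^*$. This independence does not extend to arbitrary transients. Take two permanently linked agents and the functions $\rho_y=4.9e^{-1.5t}+0.1$ and $\rho_z=4.9e^{-0.8t}+0.1$ from \cite{HC24}. If the initial gap is $4.9$, the velocity bound keeps the gap at $t=0.1$ above $4.4$, whereas $\rho_y(0.1)<4.32$. Theorem~1 of \cite{HC24} therefore needs a compatibility condition. We do not use that theorem.
\end{remark}

\subsection{Linear Protocols}

Call a protocol \emph{linear} if, for each switching signal, its closed loop is defined for all bounded disturbances, and the trajectory from the zero initial state is linear in $d$. Time-varying, dynamic and heterogeneous laws are included.

\begin{theorem}\label{th:linear}
Consider the MAS \eqref{eq:mas} under Assumption~\ref{as:joint}. On any graph, if a linear protocol makes $(Y,Z)$ feasible with $Y<\infty$, then
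\[
Z\ge2\ln D-2\ln\ln D-O(1).
\]
On a path, a linear protocol makes $(\infty,\ln D+O(1))$ feasible. The implied constants are absolute.
\end{theorem}

\begin{IEEEproof}
The lower bound combines a spatial ramp, as in \cite{FS18}, with a persistent step that the position constraint forces the protocol to reject.

Phase I: the ramp. Use the zero initial state and the alternating signal. For any $T$, the cone of agent $n$ at time $T-r$ has levels within $r+2$ of $n$. Assume that $D$ is large, and put $R=\lfloor D/\ln D\rfloor$ and $m=2R+5\le D$. Let $\lambda(r)=2/(r+3)$ for $0\le r\le R$, and $\lambda(r)=0$ otherwise. For $T\ge R$, define the disturbance
\[
b_j(T-r)=\lambda(r)\lev(j).
\]
Write $v_n(T;d)$ for the velocity of agent $n$ under $d$.

Let $b'$ agree with $b$ on the levels at most $r+2$ and vanish elsewhere. Then $|b_j'|\le2$. By Lemma~\ref{le:cone}, $v_0(T;b)=v_0(T;b')$ and $v_m(T;b')=0$. Linearity and \eqref{eq:spec} give $|v_0(T;b)|\le2m\rho_z(T)$. The same argument applies to agent $D$ after the common signal $\lambda D$ is subtracted. Hence
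\begin{equation}\label{eq:ramp}
v_D(T;b)-v_0(T;b)\ge D\int\lambda-4m\rho_z(T).
\end{equation}

Phase II: the step. For $1\le n\le D$, put $z_n=v_n-v_{n-1}$ and $h_j=\lev(j)-n+\frac12$. Let $s^n_j=\operatorname{sign}h_j$ be a disturbance that is constant in time. On the cones of agents $n-1$ and $n$ we have $|\lambda h_j|\le2$, and hence
\[
|\lambda h_j-\operatorname{sign}h_j|\le1 .
\]
So on both cones, $b-s^n$ differs by one common signal from a disturbance bounded by $1$. Lemma~\ref{le:cone} and linearity give
\[
z_n(T;b)\le\rho_z(T)+z_n(T;s^n).
\]
Sum over $n$ and use \eqref{eq:ramp}:
\[
D\int\lambda\le(D+4m)\rho_z(T)+\sum_{n=1}^Dz_n(T;s^n).
\]
The disturbance $s^n$ does not depend on $T$. Thus $z_n(\,\cdot\,;s^n)$ is the derivative of a relative position, which is bounded because $Y<\infty$. Its long-run average is zero. Averaging over $T$ gives
\[
Z\ge\frac{2\ln(1+R/3)}{1+4m/D}=2\ln D-2\ln\ln D-O(1).
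\]

Phase III: velocities alone on a path. Extend vectors constantly beyond the two ends of the path. Let $(A_kf)_i$ be the mean of $f_{i-k},\dots,f_{i+k}$. Then
\[
\lk{A_kf}\le\min\{\|f\|/k,\ \lk f\}.
\]
Put $M=\lceil D^{1/3}\rceil$ and
\begin{align*}
p^n(t)&=\frac{q(t-n^3)-q(t-(n+1)^3)}{(n+1)^3-n^3},\\
V&=\sum_{n=1}^{M-1}(A_{n^3}-I)(p^n-p^{n+1})+p_0^M\mathbf 1-p^M .
\end{align*}
The vectors $p^n$ are means of $\dot q$ over adjacent intervals, so $\|p^n-p^{n+1}\|\le((n+2)^3-n^3)/2$. Moreover,
\[
\dot q+V=\dot q-p^1+\sum_{n=1}^{M-1}A_{n^3}(p^n-p^{n+1})+p_0^M\mathbf 1.
\]
It follows that $\lk{\dot q+V}\le\sum_{n<M}3/n+O(1)=\ln D+O(1)$.

Each $V_i$ involves only differences between agents. Replace these by sums of link estimates along the path to obtain $\hat V_i(t)$, which is available at time $t$ by (F). The link estimates of $p^n$ have errors $O(n^{-2})$. On a path these errors are the link differences of a vector, and $A_k$ does not enlarge them. Hence $\lk{\hat V-V}=O(1)$.

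Take $u=\frac d{dt}\big(\chi\,(\kappa_\circ*\hat V)\big)$, with a start-up function $\chi$ as in \eqref{eq:protocol}. This protocol is linear, and its link errors are uniformly bounded during start-up. Afterwards,
\[
v=(\dot q-\kappa_\circ*\dot q)+\kappa_\circ*(\dot q+\hat V),
\]
so $\lk v\le\ln D+O(1)$.
\end{IEEEproof}

\section{Numerical Example}

The bounds of Theorem~\ref{th:lower} are finite sums, and Table~\ref{tab} evaluates them. Its last column uses the steady-state widths $0.1$ and the switching period $\nu=0.3$ of the example in \cite{HC24}. For a disturbance bound above the listed value, no protocol guarantees both widths for all signals satisfying Assumption~\ref{as:joint}, on any graph of that diameter. The velocity bound is the more restrictive one in the first three rows, and the position bound in the last.

\begin{table}[h]
\centering
\caption{Limits valid for every graph of diameter $D$}
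\label{tab}
\begin{tabular}{cccc}
\toprule
$D$ & $Y^*$ at least & $Z^*$ at least & tolerable $\bar d$ at most\\
\midrule
4 & 1.25 & 1.50 & 0.223\\
10 & 3.20 & 2.00 & 0.167\\
20 & 7.35 & 2.70 & 0.124\\
100 & 39.53 & 4.14 & 0.029\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For double-integrator MASs with relative measurements, bounded disturbances and recurrent links, both steady-state funnel widths must grow with the diameter. With unrestricted inputs, memory and messages, a nonlinear protocol asymptotically attains both optima at once on every graph. A linear protocol that bounds the relative positions loses asymptotically a factor of at least two in velocity. The position constant ranges from $\pi^2/24$, attained by all trees, to $1$, attained by even rings. Its value on other graphs, and the limits under bounded inputs or bounded messages, remain open.

\end{document}
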